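# What a Calibration Point Certifies: A Converse Composition Theorem for Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Private learning algorithms are usually described by one $(\varepsilon,\delta)$-pair, although mechanisms sharing this pair can offer very different protection. We determine how much the pair certifies when the algorithm is a long composition. Let $\mu$ be the parameter of the Gaussian mechanism calibrated to $(\varepsilon,\delta)$, and let $\delta$ be small. We prove that every $(\varepsilon,\delta)$-DP composition of $N\gg\log(1/\delta)$ copies of an arbitrary mechanism is dominated by a Gaussian mechanism with squared parameter $\mu^2\big(1+(\tfrac13+o(1))\log(1/\delta)/N\big)$, up to a $\Delta$-divergence of $\delta^{1/2-o(1)}$. Below $(1/\sqrt2-o(1))\varepsilon$, the privacy profiles are ordered exactly. The constants $1/3$, $1/2$ and $1/\sqrt2$ are optimal. We assume nothing about the noise, the sampling scheme, the adjacency relation or the moments of the privacy loss. In particular, among long compositions sharing a calibration point, the Gaussian mechanism has the largest membership inference advantage.

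## 1 Introduction

Differential privacy (DP) is the standard way to limit what a trained model reveals about its training data. Most private training algorithms, including DP-SGD (Abadi et al., 2016), repeat one randomised step many times. An accountant composes the guarantees of the steps, and the result is published as a single $(\varepsilon,\delta)$-pair.

Hayes et al. (2023) and Kaissis et al. (2024) showed that this summary hides substantial differences in risk. The latter measured these differences with the $\Delta$-divergence. They found that, at a fixed calibration point, DP-SGD becomes more vulnerable as the sampling rate and the number of steps grow. Their findings raise a basic question: *how vulnerable can an iterative algorithm be, given only its calibration point?*

For unrestricted mechanisms the answer is known. The membership inference advantage can be as large as $(e^\varepsilon-1+2\delta)/(e^\varepsilon+1)$ (Kairouz et al., 2015), so decreasing $\delta$ hardly helps. Central limit theorems (CLTs) suggest a better answer for compositions, but they require moment conditions which an $(\varepsilon,\delta)$-guarantee does not supply. A long composition need not be close to Gaussian at all.

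We show that the Gaussian mechanism is nevertheless the worst case. A composition which departs from Gaussian behaviour pays for this in one of its two tails. To meet the calibration point, it must then leak less against the adversaries who operate away from those tails.

**Contributions** We prove a converse composition theorem (Theorem 1). From one $(\varepsilon,\delta)$-guarantee for an $N$-fold composition, it derives a Gaussian bound on the whole trade-off function, uniformly over all mechanisms. We show that the Gaussian parameter, its first-order correction in $N$, the range of exact comparison and the remainder are all optimal (Theorem 2). Finally, we show that Gaussian dominance emerges for heterogeneous compositions without any CLT conditions (Corollary 2). The results require $\delta$ to lie below a threshold which is independent of the mechanism, but which we do not compute.

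**Related Work** Composition theorems (Dwork et al., 2010; Kairouz et al., 2015) pass from guarantees for the steps to a guarantee for the whole. The CLTs of Sommer et al. (2019) and Dong et al. (2022) also start from information about the steps, as do the comparisons under composition of Kaissis et al. (2024). Building on Le Cam's theory, Pandey et al. (2025) describe the possible limits of compositions as the infinitely divisible trade-off functions. Our theorem identifies the most vulnerable such limit at a given calibration point.

Gomez et al. (2025) observe numerically that Gaussian DP describes many deployments well, and Mahloujifar et al. (2022) bound the advantage against subsampled Gaussian mechanisms. Both use the parameters of the algorithm. Chen et al. (2026) convert zero-concentrated DP, which bounds all Rényi divergences, to Gaussian DP. Our hypothesis bounds no Rényi divergence of order above one.

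Several of our tools are borrowed. The convexity in Lemma 1 is due to Simić (2007). Contour integrals and tilting for privacy profiles were developed by Alghamdi et al. (2022). Our use of Jensen's inequality for characteristic functions follows the literature on concentration functions (Esseen, 1968). It is classical that non-Gaussian infinitely divisible laws have asymptotically heavier two-sided tails than Gaussian ones (Steutel, 1974). Hahn and Klass (1997) and Klass and Nowicki (2007) estimate tails of general sums through truncated moment generating functions, up to constants. We need a comparison at a fixed threshold which loses no constant.

**Notation and Background** As in Kaissis et al. (2024), we identify a mechanism with a mutually absolutely continuous dominating pair, written $\mathcal M:(P,Q)$. We do not assume symmetry. The privacy loss is $X=\log(\mathrm dQ/\mathrm dP)$, and
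$$h_{\mathcal M}(y)=\sup_E\,\big(Q(E)-e^yP(E)\big).$$
For $y\ge0$, the privacy profile $\delta_{\mathcal M}(y)$ is the larger of $h_{(P,Q)}(y)$ and $h_{(Q,P)}(y)$. Thus $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\delta_{\mathcal M}(\varepsilon)\le\delta$, and its advantage is $\mathsf{Adv}(\mathcal M)=\delta_{\mathcal M}(0)$.

The composition $\mathcal M^{\otimes N}$ is the pair $(P^{\otimes N},Q^{\otimes N})$. This is the object which composition accountants certify, and bounds for it apply to the adaptive algorithm it dominates. For mechanisms with trade-off functions $f,\tilde f$,
$$\Delta(\mathcal M\,\|\,\widetilde{\mathcal M})=\inf\{\kappa\ge0:\ f(\alpha+\kappa)-\kappa\le\tilde f(\alpha)\ \ \forall\alpha\}.$$

The Gaussian mechanism $\mathcal G_\mu:(\mathcal N(0,1),\mathcal N(\mu,1))$ has trade-off function $G_\mu$ and profile
$$\delta_\mu(y)=\Phi(-y/\mu+\mu/2)-e^y\,\Phi(-y/\mu-\mu/2)$$
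(Balle and Wang, 2018). Given a calibration point $(\varepsilon,\delta)$, we write $\ell=\log(1/\delta)$ and define $\mu$ by $\delta_\mu(\varepsilon)=\delta$. All proofs are in Appendix B.

## 2 A Convexity Property of Compositions

We begin with the reason why one constraint on the tails can control a whole composition.

**Lemma 1** (Simić, 2007). *For every mechanism, $\Psi(t)=(\mathbb E_Pe^{tX}-1)/(t(t-1))$ is log-convex on $\mathbb R$.*

For a long composition, $N\Psi(t)$ is close to the Rényi divergence of order $t$ divided by $t$. This ratio is constant for a Gaussian mechanism. The two directions of the privacy guarantee constrain $\Psi$ at $t$ and at $1-t$, and convexity controls everything in between. When the published guarantee is a Rényi bound, this has an immediate consequence.

**Proposition 1.** *Suppose that both Rényi divergences of order $t>1$ of $\mathcal M^{\otimes N}$ are at most $R$. Then both divergences of every order $t'\in(1,t]$ are at most*
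$$t'\,\frac{N\,(e^{(t-1)R/N}-1)}{t(t-1)},$$
*which tends to the Gaussian value $t'R/t$ as $N\to\infty$.*

An $(\varepsilon,\delta)$-guarantee is much weaker. It allows $\Psi(t)=\infty$ for every $t>1$, and it allows large losses which occur far more often than $\delta$. Even when the divergences are finite, converting to them and back is lossy. The next section overcomes these difficulties.

## 3 Gaussian Dominance at a Calibration Point

### 3.1 The Converse Composition Theorem

**Theorem 1.** *For every $\eta\in(0,1/4)$ there is a constant $C$ with the following property. Suppose that*
$$\ell\ge C,\qquad \ell^{-1}\le\varepsilon\le\ell^{2/3},\qquad N\ge C\ell,$$
*and put*
$$\mu_N^2=\mu^2\Big(1+\big(\tfrac13+\eta\big)\frac{\ell}{N}\Big).$$
*If $\mathcal M$ is any mechanism such that $\mathcal M^{\otimes N}$ is $(\varepsilon,\delta)$-DP, then*
$$\delta_{\mathcal M^{\otimes N}}(y)\le\delta_{\mu_N}(y)\qquad\text{for all }\ 0\le y\le\big(\tfrac1{\sqrt2}-\eta\big)\varepsilon .$$

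In this range $\mu\sim\varepsilon/\sqrt{2\ell}$. As $\delta\to0$, the theorem therefore covers every fixed $\varepsilon$ and every fixed $\mu$.

The proof splits each step into small and large privacy losses. Convexity shows that any departure of the small losses from Gaussian behaviour forces a proportional deficit in their variance. We then show that the approximation errors and the large losses cost less than this deficit, however small it is. Compositions far from Gaussian need a separate argument, which repeats the large losses of a successful attack until they violate the calibration point.

Beyond the range of Theorem 1, the profile is already small. This gives a bound against all adversaries.

**Corollary 1.** *Under the assumptions of Theorem 1, with $C$ sufficiently large:*

1. $\delta_{\mathcal M^{\otimes N}}(y)\le\max\{\delta_{\mu_N}(y),\,\delta^{1/2-2\eta}\}$ *for all $y\ge0$;*
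2. *the trade-off function of $\mathcal M^{\otimes N}$ is at least $G_{\mu_N}-\delta^{1/2-2\eta}$;*
3. $\Delta(\mathcal G_{\mu_N}\,\|\,\mathcal M^{\otimes N})\le\delta^{1/2-2\eta}$.

In the language of Kaissis et al. (2024), an analyst who replaces $\mathcal G_{\mu_N}$ by *any* $N$-fold composition meeting the calibration point incurs a regret of at most about $\sqrt\delta$.

### 3.2 Comparisons with Extremal Mechanisms

Each quantity in Theorem 1 is forced by a simple mechanism.

**Theorem 2.** *Fix $c\in(0,1/3)$ and $r\in(1/\sqrt2,1)$. Let the parameters be as in Theorem 1, with $C$ large in terms of $\eta,c,r$. In each of the following cases, $\mathcal M$ can be chosen so that $\mathcal M^{\otimes N}$ is $(\varepsilon,\delta)$-DP.*

1. *$\mathcal M$ is Gaussian, and $\mathcal M^{\otimes N}$ has profile $\delta_\mu$.*
2. *$\mathcal M$ is randomised response, and $\mathsf{Adv}(\mathcal M^{\otimes N})>\mathsf{Adv}\big(\mathcal G_{\mu\sqrt{1+c\ell/N}}\big)$.*
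3. *$\mathcal M$ has three outcomes, $\delta_{\mathcal M^{\otimes N}}(r\varepsilon)>\delta_{\mu_N}(r\varepsilon)$, and $\Delta(\mathcal G_{\mu_N}\,\|\,\mathcal M^{\otimes N})\ge\delta^{1/2+\eta}$.*

The third example explains the square root. A composition can incur one loss of size $\varepsilon$ with probability $\sqrt\delta$, since it takes two such losses to violate the guarantee. The Gaussian profile falls to $\sqrt\delta$ near $\varepsilon/\sqrt2$.

## 4 Emergent Dominance without a Central Limit Theorem

In the limit of many steps, the correction to $\mu$ disappears and the steps need not be identical.

**Corollary 2.** *There is an absolute constant $\ell_0$ such that the following holds whenever $\ell>\ell_0$ and $\ell^{-1}<\varepsilon<\ell^{2/3}$. Let $\{\mathcal M_{Ni}:1\le i\le N\}$ be a triangular array with $\max_i\mathsf{Adv}(\mathcal M_{Ni})\to0$. If every $\mathcal M_{N1}\otimes\dots\otimes\mathcal M_{NN}$ is $(\varepsilon,\delta)$-DP, then*
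$$\limsup_{N\to\infty}\ \delta_{\mathcal M_{N1}\otimes\dots\otimes\mathcal M_{NN}}(y)\le\delta_\mu(y)\qquad(0\le y\le0.7\,\varepsilon).$$
*Moreover,*
$$\lim_{N\to\infty}\ \sup\big\{\mathsf{Adv}(\mathcal M^{\otimes N}):\ \mathcal M^{\otimes N}\text{ is }(\varepsilon,\delta)\text{-DP}\big\}=2\Phi(\mu/2)-1 .$$

The last identity is exact at each admissible calibration point. For fixed $\varepsilon$ and $\delta\to0$, its right-hand side is asymptotic to $\varepsilon/(2\sqrt{\pi\ell})$ and tends to zero. The unrestricted worst case tends to $\tanh(\varepsilon/2)$.

Kaissis et al. (2024, Section 4) state that exact Blackwell dominance emerges between arrays which satisfy CLT conditions with different limits. That statement needs a restricted range or a remainder. For example, composed randomised response has bounded loss, so it never dominates a non-trivial Gaussian mechanism. Corollary 2 gives a comparison on a restricted range and requires no Gaussian limit.

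## 5 Discussion and Conclusion

A calibration point does not determine the privacy of a long composition, but it does determine the worst case. Up to optimal error terms, that worst case is the Gaussian mechanism calibrated to the same point.

This agrees with the experiments of Kaissis et al. (2024), whose most vulnerable configurations have large sampling rates and many steps, and hence are nearly Gaussian. Our theorem shows that, for small $\delta$, no change of noise distribution or per-step sampling scheme can continue that trend past the Gaussian mechanism.

The main limitation is that $C$ is not explicit, and the value implied by our proof would be very large. At $(8,10^{-5})$, the Gaussian advantage is about $0.60$ and the unrestricted bound is about $0.999$. Our theorem does not certify the former at these particular parameters. Finding the true threshold in $\delta$ is the natural next problem.

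## Impact Statement

Our results clarify what published privacy parameters imply. They apply to guarantees obtained by composition accounting, and should not replace numerical accounting for a specific deployment.

# Appendix

## A Extended Background

**Standard facts** We use the following without further comment.

- We have $h_{\mathcal M}(y)=\mathbb E_Q(1-e^{y-X})_+\le Q(X\ge y)$ and $h_{\mathcal M\otimes\mathcal M'}(y)=\mathbb E_{Q'}h_{\mathcal M}(y-X')$.
- Post-processing does not increase $h$. Changing $P$ and $Q$ by at most $d$ in total variation changes $h(y)$ by at most $(1+e^y)d$.
- (Berry–Esseen.) If a sum of i.i.d. variables bounded by $B$ has variance $\sigma^2$, its distribution function is within $O(B/\sigma)$ of the normal one with the same mean and variance.

**Asymptotic conventions** We work along sequences of parameters with $\ell\to\infty$, $N/\ell\to\infty$ and $\ell^{-1}\le\varepsilon\le\ell^{2/3}$. Inequalities hold for all sufficiently late terms, and $c,C$ denote positive constants which do not depend on the term. Put
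$$z=\frac\varepsilon\mu,\qquad\theta=\frac\varepsilon{\mu^2},\qquad\beta=\frac1{2\theta},\qquad\rho=\frac{z^2}N .$$
We call $U=\theta X$ the *scaled loss*. A loss of $r\varepsilon$ corresponds to a scaled loss of $rz^2$. We verify below that $z^2\sim2\ell$. Consequently
$$\delta=e^{-(1+o(1))z^2/2},\quad \varepsilon=o(z^2),\quad\mu^2=o(z),\quad z^{-5}\le\beta\le z^{-1/2},\quad\rho\to0 .$$

**Gaussian profiles** Write $g_v(r)=\delta_{\mu\sqrt v}(r\varepsilon)$. Since $\mu=2\beta z$, differentiation gives
$$\dot g_v(r):=\partial_vg_v(r)=\frac{\beta z}{\sqrt{2\pi v}}\exp\Big(-\frac{z^2(r-\beta v)^2}{2v}\Big).\tag{1}$$

**Lemma A.1.** *Uniformly for $r,v$ in compact subsets of $(0,\infty)$:*

1. $\dot g_v(r)\asymp z^2g_v(r)$, *and hence* $g_v(r)=e^{-(r^2/v+o(1))z^2/2}$;
2. $g_1(r)\le e^{-z^2(r-\beta)^2/2}$ *and* $-\partial_r\log g_1(r)=(r+o(1))z^2$;
3. *if $0<t=O(1)$, then $(t/z)\,\dot g_v(r)=o\big(g_{v+t}(r)-g_v(r)\big)$. This part is uniform in all $r\ge0$.*

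*Proof.* (1) The logarithmic derivative of $\dot g_v$ is $z^2r^2/(2v^2)-z^2\beta^2/2-1/(2v)$. It is at least $cz^2$ on $(0,v]$ and at most $Cz^2$ near $v$. Now integrate $\dot g$ from $0$ to $v$.

This argument uses only $z^2\asymp\ell$. Applied to the trial parameter $\varepsilon/\sqrt{2c\ell}$, it gives the profile value $\delta^{c+o(1)}$ at $\varepsilon$ for every fixed $c>0$. Monotonicity in the parameter then proves $z^2\sim2\ell$.

(2) Under $Q$ the scaled loss is $\mathcal N(\beta z^2,z^2)$, which gives the first bound. Also $g_1(r)$ is a constant multiple of
$$e^{-z^2(r-\beta)^2/2}\int_0^\infty(1-e^{-t/\theta})\,e^{-(r-\beta)t-t^2/(2z^2)}\,\mathrm dt .$$
The integrand divided by $te^{-(r-\beta)t}$ is decreasing. So the mean of $t$ under the normalised integrand is at most $2/(r-\beta)$, and $-\partial_r\log g_1=z^2(r-\beta)+O(1)$.

(3) By (1) in the display above, $\dot g_{v+t'}\ge ce^{-t'\mu^2/8}\dot g_v$ for $0\le t'\le t$. Hence $g_{v+t}-g_v\ge c\min\{t,\mu^{-2}\}\,\dot g_v$, and $\mu^2=o(z)$. ∎

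## B Proofs

### B.1 The Variance Function

For a mechanism $(P,Q)$, let $m=e^{X/2}P$, so that $Q=e^{\beta U}m$ and $P=e^{-\beta U}m$. The total mass of $m$ is at most one. Put $H(s)=\int e^{sU}\mathrm dm$, and note that $H(\pm\beta)=1$. In Sections B.2–B.4, $H$ is always entire.

We consider $\bar N$-fold compositions with $\bar N\le N$ and $\bar N\sim N$. With $\bar\rho=z^2/\bar N$, define
$$V(s)=\frac{2(H(s)-1)}{\bar\rho\,(s^2-\beta^2)},\qquad K(s)=\frac2{\bar\rho}\log H(s),\qquad v(s)=\frac{K(s)}{s^2-\beta^2}.$$
If the composition is $\mathcal G_{\mu\sqrt v}$, then $v(s)\equiv v$. In general $K$ is convex, $K(\pm\beta)=0$, and
$$K(s)=\frac2{\bar\rho}\log\Big(1+\frac{\bar\rho}2(s^2-\beta^2)V(s)\Big).\tag{2}$$
Thus $v(s)$ is an increasing function of $V(s)$. When $s$ and $V(s)$ are bounded,
$$v(s)=V(s)-\tfrac14\rho s^2V(s)^2+o(\rho).\tag{3}$$

For every real $u$,
$$e^{su}-\cosh\beta u-\frac s\beta\sinh\beta u=(s^2-\beta^2)\int_0^{|u|}e^{st\operatorname{sgn}u}\,\frac{\sinh\beta(|u|-t)}\beta\,\mathrm dt,$$
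since both sides solve $f''-\beta^2f=(s^2-\beta^2)e^{su}$ with $f(0)=f'(0)=0$. Integrating against $m$ yields
$$V(s)=\frac2{\bar\rho}\int\!\!\int_0^{|U|}e^{st\operatorname{sgn}U}\,\frac{\sinh\beta(|U|-t)}\beta\,\mathrm dt\,\mathrm dm .\tag{4}$$
So $V$ is the Laplace transform of a non-negative measure, and in particular is log-convex.

*Proofs of Lemma 1 and Proposition 1.* Identity (4) holds for any scale $\theta$. Taking $\theta=1$ and $s=t-\frac12$ gives Lemma 1. The hypothesis of Proposition 1 bounds $\Psi(t)$ and $\Psi(1-t)$ by $(e^{(t-1)R/N}-1)/(t(t-1))$. By convexity the same bound holds at $t'$ and $1-t'$. Since $\log(1+x)\le x$, the two divergences of order $t'$ are at most $Nt'\Psi(t')$ and $Nt'\Psi(1-t')$. ∎

We measure the departure from Gaussian behaviour by
$$\Gamma(a)=\rho+|V'(0)|+\rho^{-1}\int U^4e^{a|U|}\,\mathrm dm .$$

**Lemma B.1.** *Fix $0<a<a'$.*

1. *For $|s|\le a-\beta$, we have $V(s)\le\rho^{-1}\int U^2e^{a|U|}\mathrm dm$, $\ V''(s)\le\Gamma(a)$ and $|V'(s)|\le(1+a)\Gamma(a)$.*
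2. $\Gamma(a)\le\rho+C\big(\max\{V(a'),V(-a')\}-V(0)\big)$.

*Proof.* Part 1 follows from (4) and $\sinh(\beta x)/\beta\le xe^{\beta x}$. For part 2, convexity bounds $a'|V'(0)|$ by the expression in brackets. Using $\sinh(\beta x)/\beta\ge x$ in (4),
$$V(a')+V(-a')-2V(0)\ge\frac4{\bar\rho a'^2}\int\Big(\cosh a'U-1-\frac{a'^2U^2}2\Big)\mathrm dm\ge\frac c\rho\int U^4e^{a|U|}\mathrm dm .\qquad∎$$

### B.2 A Gaussian Approximation with Proportional Error

The error in the next lemma vanishes together with $\Gamma$. This is what makes an exact comparison possible.

**Lemma B.2.** *Fix $a>0$, and suppose that $V(0)\asymp1$ and $\gamma:=\Gamma(a)=O(1)$. Uniformly for $0\le s\le a-\beta$, with $v=v(s)$ and $r=sv$, the composition satisfies*
$$h(r\varepsilon)=g_v(r)+O(\gamma/z)\,\dot g_v(r).$$

*Proof.* Lemma B.1 and log-convexity give $V(s)\asymp1$, so $v\asymp1$. Let $S$ be the total scaled loss. Laplace inversion gives
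$$h(r\varepsilon)=e^{\beta rz^2}\!\int2\big(\sinh\beta(S-rz^2)\big)_+\mathrm dm^{\otimes\bar N}=\frac{\beta e^{\beta rz^2}}\pi\int_{\mathbb R}\frac{H(\zeta)^{\bar N}e^{-\zeta rz^2}}{\zeta^2-\beta^2}\,\mathrm d\tau,$$
where $\zeta$ has imaginary part $\tau$ and any fixed real part above $\beta$. The same formula gives $g_v(r)$ when $H^{\bar N}$ is replaced by $e^{vz^2(\zeta^2-\beta^2)/2}$.

The difference of the two integrands is entire and is $O(\tau^{-2})$ on vertical strips. We may therefore take $\zeta=s+i\tau$. By (1),
$$|h(r\varepsilon)-g_v(r)|\le\frac Cz\,\dot g_v(r)\,I,\qquad I=\int_{\mathbb R}\frac{|\varphi(\tau)-\varphi_G(\tau)|}{|\zeta^2-\beta^2|}\,\mathrm d\tau,$$
where $\varphi=(H(\zeta)/H(s))^{\bar N}$ and $\varphi_G=e^{vz^2(\zeta^2-s^2)/2}$. Note that $|\varphi_G|=e^{-vz^2\tau^2/2}$. We show that $I=O(\gamma)$.

*Decay of $\varphi$.* Let $W$ be the difference of two independent copies of $U$ under the law $e^{sU}m/H(s)$. We have $H(s)=1+O(\rho)$ and $H'(s)=O(\rho)$. Also
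$$\bar\rho V(0)=\int\frac{2(\cosh\beta U-1)}{\beta^2}\,\mathrm dm\le\int U^2\mathrm dm+\beta^2\rho\gamma,$$
so $\int U^2\mathrm dm\ge c\rho$. By the fourth moment bound, at least half of this integral comes from $|U|\le C$. Hence $\mathbb EW^2\ge c\rho$, while $\mathbb EW^4\le C\rho\gamma$. It follows that $\mathbb E[W^2;|W|\le d]\ge c\rho$ for $d=C\sqrt\gamma$ with $C$ large.

Let $\mathbb E^*$ denote expectation under the law of $W$ reweighted by $W^2\mathbf 1\{|W|\le d\}$. By Jensen's inequality,
$$|\varphi(\tau)|\le e^{-\frac{\bar N}2\mathbb E(1-\cos\tau W)}\le\mathbb E^*\exp\Big(-cz^2\,\frac{1-\cos\tau W}{W^2}\Big).\tag{5}$$
Put $\tau_0=c_0/\sqrt\gamma$, where the constant $c_0$ is small and in particular $\tau_0\le\pi/d$.

*Frequencies $|\tau|\le\tau_0$.* Here (5) gives $|\varphi|\le e^{-cz^2\tau^2}$. Since $V$ is a Laplace transform, $|V(\zeta)|\le V(s)$ and
$$|V(\zeta)-V(s)|\le|\tau V'(s)|+\tfrac12\tau^2V''(s)\le C\gamma(|\tau|+\tau^2).$$
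Write $v(\zeta)=V(\zeta)\log(1+x)/x$ with $x=x(\zeta)=\bar\rho(\zeta^2-\beta^2)V(\zeta)/2$. As $\rho\le\gamma$ and $c_0$ is small, $|x|\le\frac12$ and $|x(\zeta)-x(s)|\le C\rho(|\tau|+\tau^2)$. So $|v(\zeta)-v|\le C\gamma(|\tau|+\tau^2)$.

The exponents of $\varphi$ and $\varphi_G$ differ by $z^2(\zeta^2-\beta^2)(v(\zeta)-v)/2$. Using $|e^p-e^q|\le|p-q|\max\{|e^p|,|e^q|\}$, these frequencies contribute at most
$$Cz^2\gamma\int(|\tau|+\tau^2)e^{-cz^2\tau^2}\mathrm d\tau=O(\gamma).$$

*Frequencies $|\tau|>\tau_0$.* We use $|\zeta^2-\beta^2|\ge\tau^2$. For fixed $W$, the last exponential in (5) has period $2\pi/|W|$ and integral $O(1/z)$ over each period. The period centred at zero contributes $O(1/(z\tau_0^2))$, as does $\varphi_G$. The period centred at $2\pi j/W$, for $j\neq0$, contributes $O(W^2/(zj^2))$. The total is $O(\gamma/z)$. ∎

### B.3 Separating Small and Large Losses

Suppose from now on that $\mathcal M^{\otimes N}$ is $(\varepsilon,\delta)$-DP and that $\mathcal M$ has finitely many outcomes. Exchanging $P$ and $Q$ replaces $U$ by $-U$, so we prove two-sided statements for one sign only.

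Let $A=\log\log z$, and call an outcome *large* if $|U|>A$. Define two mechanisms:

- $\mathcal B$ releases large outcomes and replaces all others by a symbol $\bot$;
- $\mathcal S$ consists of $P$ and $Q$ conditioned on $|U|\le A$.

Then $\mathcal M$ is a post-processing of $\mathcal S\otimes\mathcal B$. Conditioning shifts the scaled loss by at most $A$, so the scaled loss of $\mathcal S$ is bounded by $2A$. Put
$$\lambda_+(u)=NQ(U>u),\qquad\lambda_-(u)=NP(U<-u),\qquad\Lambda=\lambda_+(A)+\lambda_-(A).$$
Each of $NP$, $NQ$ and $Nm$ gives $\{|U|>u\}$ mass at most $\lambda_+(u)+\lambda_-(u)$.

**Thinning** Let $u\ge A$ and $0<\lambda\le\min\{\lambda_+(u),z^2\}$. The set of attainable error pairs of tests is convex. So $\mathcal B$ can be post-processed to a bit which equals one with probability $\lambda/N$ under $Q$ and $e^{-u/\theta}\lambda/N$ under $P$. For $N$ such bits and $0\le n\le N$, the event of exactly $n$ ones has
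$$Q\text{-probability}\ \ge(\lambda/n)^ne^{-2\lambda},\qquad\text{scaled loss}\ \ge nu-2\lambda u,\tag{6}$$
where $(\lambda/0)^0=1$.

**Lemma B.3.** *For $A\le u\le z^2$, we have $\lambda_\pm(u)\le z^2e^{-u/12}$.*

*Proof.* Otherwise apply (6) with $n=\lceil4z^2/u\rceil\le z^2$ and $\lambda=ne^{-u/12}=o(z^2)$. The scaled loss is at least $nu/2\ge2z^2$, and $nu\le5z^2$. So $\delta\ge(1-e^{-\varepsilon})e^{-5z^2/12-o(z^2)}$, a contradiction. ∎

Let $n_0=\lceil z^2/\sqrt A\rceil$ and $N'=N-n_0$, so that $N/N'=1+o(\rho)$. By Lemma B.3, under either hypothesis the probability of more than $n_0$ large outcomes is at most
$$\Lambda(e\Lambda/n_0)^{n_0}\le\Lambda e^{-z^2\sqrt A/13}\le\Lambda\delta^3 .$$
Outside this event, the output of $\mathcal M^{\otimes N}$ contains the output of $\mathcal B^{\otimes N}$ and $N'$ independent samples of $\mathcal S$. As $(1+e^\varepsilon)\delta\le1$, we obtain:
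$$\mathcal S^{\otimes N'}\otimes\mathcal B^{\otimes N}\ \text{ is }\ \big(\varepsilon,\,\delta(1+\Lambda\delta)\big)\text{-DP}.\tag{7}$$

Until the end of Section B.4, the symbols $V,K,v,\Gamma,h$ without subscripts refer to $\mathcal S^{\otimes N'}$, and $S$ is its total scaled loss. Define
$$J(r)=\max_{\beta\le s\le3}\{2(s-\beta)r-K(s)\}.$$

**Lemma B.4.** *If $r$ lies in a fixed compact subset of $(0,\infty)$ and $K'(3)\ge2r$, then*
$$Q(S\ge rz^2)\ge h(r\varepsilon)\ge z^{-O(1)}e^{-z^2J(r)/2}.$$

*Proof.* Under the law tilted by $s$, the sum $S$ has mean $z^2K'(s)/2$ and variance $\sigma^2=z^2K''(s)/2$. The tilt $s=\beta$ gives $Q$. The steps are bounded by $2A$, so $K''$ varies by a factor of at most $e^{O(A)}=z^{o(1)}$ on $[-\beta,3]$. Since $K(\pm\beta)=0$, we have $K'(3)\le4\max K''$ and $K'(\beta)\ge\beta\min K''$. The first inequality gives $\sigma\ge z^{1-o(1)}$.

If $K'(\beta)\ge2r$, Berry–Esseen gives $Q(S\ge rz^2+1)\ge\frac13$.

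Otherwise $\sigma\le z^{O(1)}$, and the maximiser $s$ in $J(r)$ satisfies $K'(s)=2r$. For a large constant $C$, Berry–Esseen gives the event $S-rz^2\in[1,CA]$ tilted probability at least $1/\sigma$. On this event, the density of $Q$ with respect to the tilted law is at least $e^{-z^2J(r)/2-3CA}$.

In both cases we conclude using $h(r\varepsilon)\ge(1-e^{-1/\theta})\,Q(S\ge rz^2+1)$. ∎

By (7) and Lemma A.1(2), $h(\varepsilon)\le2e^{-z^2(1-\beta)^2/2}$. If $K'(3)\ge2$, Lemma B.4 therefore provides $s_+\in[\beta,3]$ with
$$0\le K(s_+)\le2s_+-1-\beta^2+O(z^{-2}\log z).\tag{8}$$
If $K'(3)<2$, then $K(3)\le6$ and we set $s_+=3$. Define $s_-$ in the same way for the reversed pair. In either case,
$$s_\pm\ge\tfrac12-o(1),\qquad v(\pm s_\pm)\le1-\tfrac1{18}(s_\pm-1)^2+O(z^{-2}\log z).\tag{9}$$
By (2) and convexity,
$$V\le1+o(1)\quad\text{on }[-s_-,s_+].\tag{10}$$

### B.4 Proof of Theorem 1

Suppose that the theorem fails for some $\eta$. After exchanging $P$ and $Q$ if necessary, we obtain a sequence as in Appendix A, and points $r_*\in[0,1/\sqrt2-\eta]$, with
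$$h_{\mathcal M^{\otimes N}}(r_*\varepsilon)>g_{v_*}(r_*),\qquad v_*=\mu_N^2/\mu^2=1+\big(\tfrac16+\tfrac\eta2+o(1)\big)\rho.\tag{11}$$
A sufficiently fine quantisation of the likelihood ratio preserves both this strict inequality and the DP guarantee. So we may assume finitely many outcomes, and Section B.3 applies.

Pass to a subsequence with $V(0)\to v_0\in[0,1]$ and $r_*\to\xi$. Step 1 gives refined estimates when $v_0=1$. Step 2 contradicts (11) when $v_0=1$ or $\xi=0$. Step 3 treats the remaining case.

#### Step 1: Estimates when $v_0=1$

Put
$$D=|1-V(0)|+\Gamma(0)+\Lambda\delta\ \ge\rho .$$
By (10) and Lemma B.1(2), $D\to0$. The tangent to $V$ at zero gives $V\ge1-4D$ on $[-3,3]$. Hence
$$v\ge1-CD\quad\text{on }[-3,3].\tag{12}$$

**Claim 1.** *For $\frac12\le r\le\frac54$, we have $h(r\varepsilon)\ge g_1(r)e^{-CDz^2}$. Moreover, $s_\pm$ can be chosen so that $s_\pm\to1$ and $v(\pm s_\pm)\le1+o(D)$.*

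Suppose first that $D\ge z^{-3/2}$. The second assertion follows from (9) and (12). By (12), $K'(3)\ge K(3)/3\ge3-o(1)$ and $J(r)\le(r-\beta)^2+CD$. Lemmas B.4 and A.1(2) give the first assertion, because $\log z=o(Dz^2)$.

Now suppose that $D<z^{-3/2}$. Then $\Gamma(4)\le e^{8A}D=Dz^{o(1)}\to0$, so $v=1+o(1)$ on $[-3,3]$. Choose $s$ with $sv(s)=r$. Lemmas B.2 and A.1(1) give
$$h(r\varepsilon)=g_{v(s)}(r)\exp\big(O(Dz^{1+o(1)})\big).$$
With (12) and Lemma A.1(1), this proves the first assertion. For $r=1$, (7) gives $h(\varepsilon)\le g_1(1)(1+D)$. Hence $v(s)\le1+O(Dz^{-1+o(1)})$, and we take $s_+=s$.

**Claim 2.** *For $A\le u\le0.36z^2$, we have $\lambda_\pm(u)\le Dz^2e^{-3u/4}$.*

Suppose not. Put $t=Dz^2=o(z^2)$, and replace $\mathcal B$ in (7) by the thinned bit with $\lambda=te^{-3u/4}$. Note that $\lambda u\le t$. If $nu\le0.37z^2$, Lemma A.1(2) gives
$$g_1\big(1-(nu-2\lambda u)/z^2\big)\ge\delta\,e^{0.8nu-4\lambda u}.$$
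By (6) and Claim 1, the event of $n$ ones contributes at least $\delta(\lambda/n)^ne^{0.8nu-Ct}$ to the profile at $\varepsilon$. The contributions sum to at most $\delta(1+D)\le\delta e^t$. Keeping those of $0$ and of one $n\ge1$, we find a constant $C_1$ with
$$1+\big(te^{u/20}/n\big)^n\le e^{C_1t}.$$
If $t\le1$, the choice $n=1$ gives $e^{u/20}\le e^{C_1}$, which is false since $u\ge A\to\infty$. If $t>1$, take $n=\lceil42C_1t/u\rceil$. Then $n\le2t$ and $nu\le0.37z^2$, and the left side is at least $e^{nu/21}\ge e^{2C_1t}$. This is again a contradiction.

**Claim 3.** *For $|s|\le\frac34$, we have $V(s)\le V(0)+CD$ and $v(s)\le v_*-cD$.*

Here $U$ and $m$ refer to $\mathcal S$. Since $V(0)\to1$ and $\beta A\to0$, we have $\int U^2\mathrm dm\sim\rho$. The set $|U|>D^{1/4}$ contributes at most $\rho\sqrt D$ to this integral. By (4) and Cauchy–Schwarz, uniformly on $[-2,2]$,
$$V''(s)\ge\frac{1-o(1)}{6\rho}\int_{|U|\le D^{1/4}}U^4\,\mathrm dm\ge\frac{\rho'}6,\qquad\text{where }\rho'=(1-o(1))\rho .$$
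So $\widetilde V(s)=V(s)-\rho's^2/12$ is convex on $[-2,2]$.

Claim 1 and (3) give $V(\pm s_\pm)\le1+\rho/4+o(D)$. Thus $\widetilde V(\pm s_\pm)\le\bar v$ for some $\bar v=1+\rho/6+o(D)$. Let $E=\bar v-V(0)$, so that $0\le E\le CD$. Since $s_\pm\to1$, convexity gives
$$\widetilde V(s)\le\bar v-E/5\qquad(|s|\le\tfrac34).$$
In particular $V(s)-V(0)\le E+\rho$ on this interval, which is the first assertion.

Lemma B.1(2) now gives $\Gamma(0)\le C(E+\rho)$. Also $|1-V(0)|\le E+\rho+o(D)$, and $\Lambda\delta=o(D)$ by Claim 2. Therefore $D\le C(E+\rho)$. Finally, by (3),
$$v(s)\le\widetilde V(s)+o(\rho)\le v_*-\tfrac\eta2\rho-\tfrac15E+o(D)\le v_*-cD .$$

#### Step 2: The cases $v_0=1$ and $\xi=0$

We treat two cases together.

- If $v_0=1$, keep $D$ from Step 1, and put $b=3/4$ and $\kappa=0$.
- If $v_0<1$ and $\xi=0$, put $D=1$, $b=1/12$ and $\kappa=(1-v_0)/2$.

By Claim 2 or Lemma B.3,
$$\lambda_\pm(u)\le Dz^2e^{-bu}\qquad(A\le u\le0.36z^2).\tag{13}$$
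Let $\mathcal B'$ release the outcomes of $\mathcal M$ in $B'=\{A<|U|\le0.36z^2\}$, and $\bot$ otherwise. Let $\mathcal T=\mathcal S\otimes\mathcal B'\otimes\mathcal G_{\mu\sqrt{\kappa/N}}$. Comparing $\mathcal B$ with $\mathcal B'$ in total variation,
$$h_{\mathcal M^{\otimes N}}(r_*\varepsilon)\le h_{\mathcal T^{\otimes N}}(r_*\varepsilon)+2(1+e^\varepsilon)Dz^2e^{-0.36bz^2}.\tag{14}$$

Summing (13) over unit intervals gives $\int_{B'}U^2e^{0.995b|U|}\mathrm dm=o(D\rho)$, since $A\to\infty$. The scaled loss of $\bot$ has absolute value at most
$$2\theta|Q(B')-P(B')|\le2\int_{B'}|U|e^{\beta|U|}\mathrm dm=o(D\rho).$$
By Lemma B.1(1), the function $V$ of $\mathcal B'^{\otimes N}$ is therefore $o(D)$ for $|s|\le0.99b$. The transforms $H$ multiply under composition, and $N/N'=1+o(\rho)$. So, on this interval, the functions of $\mathcal T^{\otimes N}$ satisfy
$$V_{\mathcal T}=V+\kappa+o(D),\qquad v_{\mathcal T}=v+\kappa+o(D).$$
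Thus $V_{\mathcal T}(0)\asymp1$. Lemma B.1(2), together with Claim 3 or (10), gives $\Gamma_{\mathcal T}(0.98b)=O(D)$.

We choose $s\in[0,0.97b]$ with $sv_{\mathcal T}(s)=r_*$, and put $\tilde v=v_{\mathcal T}(s)$.

- If $v_0=1$, such an $s$ exists because $v_{\mathcal T}=1+o(1)$ and $0.97b>1/\sqrt2$. Claim 3 gives $\tilde v\le v_*-cD$. By (1), $\dot g_{\tilde v}(r_*)\ge e^{-(1/4+o(1))z^2}$, whereas $0.36b=0.27$.
- In the second case, such an $s$ exists and tends to zero, because $v_{\mathcal T}\ge\kappa$. The convex functions $V$ are bounded near zero, hence equicontinuous there. So $\tilde v\to v_0+\kappa<1$, and again $\tilde v\le v_*-cD$. Here $\dot g_{\tilde v}(r_*)=e^{-o(z^2)}$.

In both cases the last term of (14) is $O(D/z)\dot g_{\tilde v}(r_*)$. Lemmas B.2 and A.1(3) now yield
$$h_{\mathcal M^{\otimes N}}(r_*\varepsilon)\le g_{\tilde v}(r_*)+O(D/z)\,\dot g_{\tilde v}(r_*)\le g_{\tilde v+cD}(r_*)\le g_{v_*}(r_*),$$
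contradicting (11).

#### Step 3: The case $v_0<1$ and $0<\xi<1/\sqrt2$

Let $T$ be the sum of those scaled losses $U_i>A$ released by $\mathcal B^{\otimes N}$. We say that a variable $Y$ *reaches $x$ at cost $a$* if $x=0$ or
$$Q\big(Y\ge(x-o(1))z^2\big)\ge e^{-(a+o(1))z^2/2}.$$

**Decomposing the violation.** For any set $B$ of large outcomes, Lemma B.3 and $\theta\le z^5$ give
$$N\theta|Q(B)-P(B)|\le\int_0^\theta(\lambda_++\lambda_-)(\max\{u,A\})\,\mathrm du=o(z^2).$$
So the symbols $\bot$ contribute $o(z^2)$ to the total scaled loss of $\mathcal B^{\otimes N}$. The same is true if the outcomes with $U<-A$ are merged into $\bot$, and the total scaled loss is then $T+o(z^2)$.

Let $S_N$ be the total scaled loss of $\mathcal S^{\otimes N}$. By (11) and Lemma A.1(1), $S_N+T$ reaches $\xi$ at cost $\xi^2$.

We can pass from $S_N$ to $S$. Given the multiset of the $N$ summands, $S_N-S$ is the sum of a sample of size $n_0$ without replacement. It has mean $n_0S_N/N$ and variance at most $4A^2n_0=o(z^4)$. By Chebyshev's inequality, $S$ reaches whatever $S_N$ reaches, at the same cost.

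Now split the event according to the value of $S_N/z^2$, clipped to $[0,\xi]$ and rounded down to a multiple of $1/z$. There are $O(z)$ values, and $S_N$ and $T$ are independent. Along a subsequence we therefore obtain constants $w,x,a,j\ge0$ such that
$$w+x=\xi,\qquad a+j\le\xi^2<\tfrac12,\tag{15}$$
where $S$ reaches $w$ at cost $j$ and $T$ reaches $x$ at cost $a$.

If $w>0$, Chernoff's bound gives
$$K(s)\ge2sw-j-o(1)\qquad\text{uniformly on }[\beta,3].\tag{16}$$
We claim that then $j>w^2$. Assume that $s_+\to s_\infty$.

- If $s_\infty>w$, then (10), $v_0<1$ and convexity give $\limsup V(w)<1$. Apply (16) at $s=w$, using $K(w)\le w^2V(w)$.
- If $s_\infty\le w$, then (8) applies. With (16) it gives $j\ge1-2s_\infty(1-w)\ge w^2+(1-w)^2$.

Thus $j\ge w^2$ always, and (15) forces $x>0$.

**Repeating the large losses.** For each fixed integer $k\ge1$, $T$ reaches $kx$ at cost $ka$. Indeed, if $T\ge x'z^2$ with $x'\le1$, then at most $n=\lceil z^2/A\rceil$ of its summands already achieve this. A random permutation of the steps places them all in a given block of $\lfloor N/k\rfloor$ steps with probability at least $(2k)^{-n}=e^{-o(z^2)}$. Disjoint blocks are independent, which proves the assertion.

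Merge the outcomes with $U<-A$ into $\bot$ and apply (7), discarding $\mathcal S$ if $w'=0$. This gives:
$$\text{if $S$ reaches $w'$ at cost $j'$ and } kx+w'>1,\ \text{ then }\ ka+j'\ge1.\tag{17}$$

**Using $k$ copies.** Let $k$ be the least integer with $kx+w>1$. By (17), $ka+j\ge1$. With (15) this gives $k\ge3$ and
$$j\le\frac{k\xi^2-1}{k-1}<\frac{k-2}{2(k-1)}.\tag{18}$$
Put
$$p=1-(k-1)x,\qquad w_0=\frac{(k-1)\xi-1}{k-2},\qquad t=\frac1{k(k-2)^2}\le\frac13 .$$
Since $k\xi^2\ge1$, we have $w_0>0$. Minimality of $k$ gives $0\le p-w=(k-2)(w-w_0)$, so $w\ge w_0$. The identity
$$((k-1)\xi-1)^2-\frac{k^2-3k+1}k(k\xi^2-1)=\frac{(k\xi-k+1)^2}k$$
and (18) give $w_0^2\ge(1-t)j$. We use $j\ge w^2$ and $\sqrt{1-t}\ge1-0.6t$ to conclude that
$$\nu:=\frac{w^2}j\in[1-t,1],\qquad0\le p-w\le\frac{0.6\,w}{k(k-2)}\le\frac w5 .\tag{19}$$

**Using $k-1$ copies.** We show that $S$ can cheaply cover the gap from $w$ to $p$. Put
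$$s_0=\frac jw=\sqrt{j/\nu},\qquad q=\frac{\log(1/\nu)}{s_0+1/2}.$$
If $k=3$, then $\nu\ge\frac23$ and $s_0^2\le\frac38$. If $k\ge4$, then $\nu\ge\frac{15}{16}$ and $s_0<\frac34$. In both cases $qs_0<0.23$.

By (16), $V(s_0)\ge K(s_0)/s_0^2\ge\nu-o(1)$. On the other side, $V(-s_-)\le1+o(1)$ with $s_-\ge\frac12-o(1)$. Log-convexity therefore gives $(\log V)'\ge-q-o(1)$ on $[s_0,\infty)$. For $F(s)=(s^2-\beta^2)V(s)$, using $s_0\nu=w$, we obtain
$$F'(2s_0)\ge4w\,e^{-qs_0}(1-qs_0)-o(1)\ge2.445\,w .$$
It follows, along a subsequence, that $K'(2s_0)\ge2.44\,w$. If $F(2s_0)$ is bounded, this is because (2) gives $K'(2s_0)\sim F'(2s_0)$. If $F(2s_0)\to\infty$, then $K'(2s_0)\ge K(2s_0)/(2s_0)\to\infty$.

Fix $p'\in(p,1.22w)$. The maximiser in $J(p')$ is at most $2s_0$, so (16) gives $J(p')\le j+4s_0(p'-w)+o(1)$. By Lemma B.4, $S$ reaches $p'$ at cost $j+4s_0(p'-w)$.

Apply (17) with $k-1$ copies and let $p'\downarrow p$. Using $a\le\xi^2-j$ and (19),
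$$1-(k-1)\xi^2+(k-2)j\ \le\ 4s_0(p-w)\ \le\ \frac{2.4\,j}{k(k-2)}.$$
For $k=3$, the left side exceeds $j$ and the right side is $0.8j$, which is impossible.

For $k\ge4$, we use $j\ge w_0^2$ to bound the left side below by
$$(1-\xi)^2\,\frac{k-1}{k-2}>0.085\,\frac{k-1}{k-2}.$$
Hence $0.085\,k(k-1)<2.4j$. By (18) this gives $1.02<0.8$ if $k=4$, and $1.7<1.2$ if $k\ge5$. Both are false, and Theorem 1 is proved. ∎

### B.5 Remaining Proofs

*Proof of Corollary 1.* For $y>(1/\sqrt2-\eta)\varepsilon$, monotonicity, Theorem 1 and Lemma A.1(1) give
$$\delta_{\mathcal M^{\otimes N}}(y)\le\delta^{(1/\sqrt2-\eta)^2+o(1)}\le\delta^{1/2-2\eta}.$$
This proves part 1. A mechanism with profile $\delta(\cdot)$ has trade-off function at least
$$\sup_{y\ge0}\max\{0,\ 1-\delta(y)-e^y\alpha,\ e^{-y}(1-\delta(y)-\alpha)\},$$
with equality for Gaussian mechanisms (Dong et al., 2022). This gives part 2, which implies part 3. ∎

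*Proof of Theorem 2.* For part 1, take $\mathcal M=\mathcal G_{\mu/\sqrt N}$. For the other parts it suffices to argue along an arbitrary sequence as in Appendix A.

For part 2, fix $c'\in(c/2,1/6)$. Take randomised response with scaled loss $\pm u$, where $u^2=\rho(1+c'\rho)$. Then $H(s)=\cosh(su)/\cosh(\beta u)$, so $\Gamma(4)=O(\rho)$ and
$$v(s)=1+\big(c'-s^2/6+o(1)\big)\rho .$$
The solution of $sv(s)=1$ tends to one, so $v(s)\le1-c''\rho$ there, for some constant $c''>0$. Lemmas B.2 and A.1(3) give $h_{\mathcal M^{\otimes N}}(\varepsilon)\le g_1(1)=\delta$. By symmetry, the composition is $(\varepsilon,\delta)$-DP.

At $s=0$, the value $v(0)$ exceeds $1+c\ell/N$ by $(c'-c/2+o(1))\rho$. Since $\dot g_v(0)$ decreases in $v$, Lemma B.2 gives $h_{\mathcal M^{\otimes N}}(0)>g_{1+c\ell/N}(0)$.

For part 3, let $q=\sqrt\delta/N$ and
$$Q=(q,\ qe^{-\varepsilon},\ 1-q-qe^{-\varepsilon}),\qquad P=(qe^{-\varepsilon},\ q,\ 1-q-qe^{-\varepsilon}).$$
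The total loss exceeds $\varepsilon$ only if the first outcome occurs twice, which has $Q$-probability at most $\delta/2$. By symmetry, the composition is $(\varepsilon,\delta)$-DP.

Consider the event that the first outcome occurs once and the second never. It gives
$$\delta_{\mathcal M^{\otimes N}}(r\varepsilon)\ge\sqrt\delta\,(1-2\sqrt\delta)(1-e^{-(1-r)\varepsilon})=\delta^{1/2+o(1)},$$
whereas $\delta_{\mu_N}(r\varepsilon)=\delta^{r^2+o(1)}$ and $r^2>\frac12$. By Theorem 2 of Kaissis et al. (2024), the $\Delta$-divergence is at least the difference of these profiles divided by $1+e^{r\varepsilon}$. This ratio is at least $\delta^{1/2+o(1)}$. ∎

*Proof of Corollary 2.* We apply Theorem 1 with $\eta=0.007$. The formula for the advantage follows by taking $y=0$ and using $\mathcal G_{\mu/\sqrt N}$ for the lower bound.

For the array, we use the scale $\theta=1$, and let $H_i$ be the transform of $\mathcal M_{Ni}$. Put $d_i=1-H_i(0)\le\mathsf{Adv}(\mathcal M_{Ni})$. The product $\prod_iH_i(0)$ is at least one minus the advantage of the row, which is bounded away from zero. So $\sum_id_i$ is bounded. By (4), $|1-H_i(i\tau)|\le(1+4\tau^2)d_i$.

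Let $\overline{\mathcal M}_N$ draw a uniform index, publish it, and run the corresponding mechanism of the row. Its transform is the average of the $H_i$. Since $\max_id_i\to0$, for each $\tau$ the transforms at $i\tau$ of the row and of $\overline{\mathcal M}_N^{\otimes N}$ both equal $\exp\big(\sum_i(H_i(i\tau)-1)\big)+o(1)$.

Every mechanism satisfies
$$1-h(y)=e^{y/2}\int e^{-|X-y|/2}\,\mathrm dm=\frac{e^{y/2}}{2\pi}\int_{\mathbb R}\frac{H(i\tau)e^{-i\tau y}}{\tau^2+1/4}\,\mathrm d\tau .$$
By dominated convergence, the profiles of the row and of $\overline{\mathcal M}_N^{\otimes N}$ differ by $o(1)$ at every $y$. For any $\delta'>\delta$, the latter is therefore eventually $(\varepsilon,\delta')$-DP. Apply Theorem 1 with $\delta'$ close to $\delta$, let $N\to\infty$, and then let $\delta'\downarrow\delta$. ∎
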